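# Blunders, Clocks, and Bandwidth: The Limits of Putnam's Hypothesis Oracle

Claude

*Autonomous unpublished manuscript*

## Three Uses for an Oracle

No machine can eventually predict every recursive binary sequence correctly. Putnam, who proved this, also observed that a machine can do so if somebody keeps proposing suitable hypotheses to it [Putnam 63]. The machine might be getting any of three things from such a benefactor:

(1) **Theories:** programs that are safe to run, among which a correct one eventually appears.

(2) **Time:** a signal that says how long to wait for a computation.

(3) **Answers:** coded information about future data.

Kelly, Juhl and Glymour objected that we know very little about any actual source of hypotheses [Kelly et al. 94, Section I.D]. They stated a success criterion that makes this uncertainty explicit and supplies one hypothesis per datum, but they left it unanalyzed. Their discussion contains a negative result for machines with no oracle and a positive result for machines with a flawless one. This paper asks how far each result can be pushed toward the other.

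Section I concerns sources that face no deadlines. If a source may delay its proposals at will, it permits extrapolation just in case its output can be mechanically converted into (1). We also prove an all-or-nothing law. Suppose the source eventually proposes a program for each recursive sequence, and our only other knowledge is a restriction, decidable in the limit, on where its non-total proposals may occur. Then it enables a machine to extrapolate either all recursive sequences or no class that an unaided machine could not extrapolate. Any known finite bound on the number of bad proposals gives the first outcome. A promise that there are only finitely many gives the second.

Section II contains the main lower bound. Suppose the source conveys at most $r$ bits per stage, and the machine's running time does not dominate every recursive function. Then there are infinitely many distinct recursive sequences on which its accuracies $a_0,a_1,\dots$ satisfy
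$$\sum_{i:\ a_i>1/2}\bigl(1-H(a_i)\bigr)\le r,$$
where $H$ is binary entropy. The inequality is exact. It follows that a source of finite rate supports extrapolation of all recursive sequences just in case it supplies (2), and that if it supports 51% accuracy on all of them, it supports eventual perfection. If the rate may grow along any unbounded, nondecreasing recursive function, then (3) can take the place of (2).

Section III determines the Turing degrees needed to provide each kind of help.

The closest earlier results allow the machine to consult its oracle without limit. In that setting, a theorem of Jockusch implies that all recursive binary sequences can be extrapolated just in case the oracle is high or computes a completion of Peano arithmetic [Jockusch 72]. For identifying programs, highness is the exact condition [Adleman and Blum 91]. Learners that must succeed with every oracle meeting a specification are studied in [Kaufmann and Stephan 01]. Recent extensions of Putnam's argument vary the kind of predictor or the standard of success [Sterkenburg 19], [Belot 20], [Leshem 26]. The thresholds established here depend on the pace at which hypotheses arrive, which unlimited access conceals.

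## I. Sources without Deadlines

### I.A. Extrapolation with a Hypothesis Oracle

A *data stream* is an infinite binary sequence $\varepsilon=\varepsilon_0,\varepsilon_1,\dots$, and $\varepsilon|m$ consists of its first $m$ entries. Rec is the set of recursive data streams. Programs are natural numbers in a standard numbering of the partial recursive functions with values in $\{0,1\}$. Let $\mathrm{run}(p,m)$ be the total number of steps that $p$ spends on the inputs $0,\dots,m$, or $\infty$ if it diverges on one of them. Let $\ast$ be a fixed *idle* program that always returns 0. "Almost all" means all but finitely many, and logarithms are binary.

A *hypothesis stream* $\eta$ is an infinite sequence of programs. An entry that is not total is a *blunder*. The stream is *total* if it has no blunders, *complete for* $K$ if it contains a program for each data stream in $K$, and *flawless* if it is total and complete for Rec.

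A *source* is a nonempty set $S$ of hypothesis streams, namely those we cannot rule out. An *extrapolator for* $S$ is a partial recursive $\pi$, with values in $\{0,1\}$, such that $\pi(\eta|m,e)$ is defined whenever $\eta\in S$ and $e$ is a binary string of length $m$. For machines, the criterion of Kelly, Juhl and Glymour reads:

> $\pi$ **extrapolates $K$ with $S$** $\iff$
> for each $\varepsilon\in K$ and each $\eta\in S$,
> $\pi(\eta|m,\varepsilon|m)=\varepsilon_m$ for almost all $m$.

Our negative results depend on two features of this definition. The machine cannot read ahead in $\eta$, and it must answer at every stage so long as the source behaves as promised. On other inputs it may hang. An extrapolator that never hangs will be called *wary*.

Putnam's hypothetico-deductive method runs the hypotheses received so far and follows the first one that agrees with the data, predicting 0 if there is none. It succeeds on $K$ whenever $\eta$ is total and complete for $K$, since the finitely many predecessors of the first correct hypothesis are eventually refuted. It is not wary.

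### I.B. A Complete Architecture

Let $B$ be an infinite set of positions. A *$B$-delay* of $\eta$ is a stream obtained by placing $\eta_0,\eta_1,\dots$ in order at positions belonging to $B$ and filling all remaining positions with $\ast$. When $B$ contains every position, we speak simply of a *delay*.

Fix an extrapolator $\pi$. For a finite sequence $\sigma$ of programs and a binary string $e$ of the same length, let $q(\sigma,e)$ be a program that first writes $e$ and then repeatedly appends $\pi$'s next prediction, on the supposition that $\sigma$ is followed by $\ast$ forever. Feeding a predictor its own predictions is a device of [Barzdin and Freivalds 72]. The next proof adapts the locking sequence argument of [Blum and Blum 75].

**Lemma I.B.1:** *Suppose $\pi$ extrapolates $K$ with $S$, and $S$ contains every $B$-delay of $\eta$. Then each $\varepsilon\in K$ is computed by some $q(\sigma,e)$ in which $\sigma$ is an initial segment of a $B$-delay of $\eta$.*

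Proof: Suppose $\varepsilon$ is a counterexample. We build a $B$-delay on which $\pi$ fails. Let $\sigma$ be the part built so far, in which $\eta_0,\dots,\eta_{n-1}$ have been placed. Append idle programs while presenting $\varepsilon$. Each resulting sequence begins a $B$-delay, so $\pi$ keeps answering. If all these answers were right, then $q(\sigma,e)$ would compute $\varepsilon$, where $e$ is the corresponding initial segment of $\varepsilon$. So an error occurs. After it, continue idling until a position in $B$ is reached, place $\eta_n$ there, and repeat. On the resulting stream, $\pi$ makes infinitely many errors. ∎

**Theorem I.B.2:** *Let $S$ be closed under delays, and let $K$ be any set of data streams. Then $K$ can be extrapolated with $S$ $\iff$ there is an oracle machine that turns each $\eta\in S$ into a total hypothesis stream complete for $K$.*

($\Rightarrow$) Given $\eta$, list all the programs $q(\sigma,e)$ in which $\sigma$ begins a delay of $\eta$. Appending idle programs to such a $\sigma$ always gives an initial segment of a member of $S$, so these programs are total. They are complete for $K$ by the lemma.

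($\Leftarrow$) At stage $m$, simulate the oracle machine for $m$ steps, stopping early if it asks for an entry not yet received. Apply the hypothetico-deductive method to the programs it has listed. ∎

In the terminology of [Kelly et al. 94], hypothetico-deductivism is therefore a complete architecture for these sources, provided that the proposals may first be edited.

### I.C. Clocks

A function is *dominant* if it exceeds each total recursive function at almost all arguments.

> $c$ is a **clock** for $S$ $\iff$
> $c$ is partial recursive, and for each $\eta\in S$,
> the function $m\mapsto c(\eta|m)$ is everywhere defined and dominant.

We need two familiar constructions. The first is enumeration under a time bound [Blum and Blum 75].

**Fact I.C.1:** *If $S$ has a clock, then Rec can be extrapolated with $S$.*

At stage $m$, follow the least $p\le m$ that satisfies $\mathrm{run}(p,m)\le c(\eta|m)$ and agrees with the data. Predict 0 if there is none. The least correct program eventually passes both tests. Each smaller program diverges or errs somewhere, so it eventually fails them. ∎

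The second construction is essentially due to [Rabin 60]. Call a recursive data stream *$t$-hard* if each program $p$ for it has $\mathrm{run}(p,m)>t(m)$ for almost all $m$.

**Fact I.C.2:** *For each total recursive $t$, there is a recursive data stream all of whose finite variants are $t$-hard.*

At stage $m$, find the least uncancelled pair $\langle p,j\rangle\le m$ such that $p$ halts on input $m$ within $t(m)$ steps. Make $\varepsilon_m$ differ from its output, and cancel the pair. If there is no such pair, set $\varepsilon_m=0$. If $p$ halts this quickly infinitely often, then every pair $\langle p,j\rangle$ is eventually cancelled, so $p$ disagrees with $\varepsilon$ infinitely often. ∎

### I.D. All or Nothing

How badly may Putnam's oracle behave? A *tolerance* is a nonempty family $\mathcal F$ of finite sets of positions that is closed under subsets. Let $S_{\mathcal F}$ consist of the streams, complete for Rec, in which every finite set of blunder positions belongs to $\mathcal F$.

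Say that $\mathcal F$ is *well-founded* if no infinite set has all of its finite subsets in $\mathcal F$. Equivalently, blunders can be charged against a decreasing ordinal counter, as mind changes are in [Freivalds and Smith 93]. Call a source *worthless* if every $K$ that can be extrapolated with it can be extrapolated by a total recursive method with no oracle.

**Theorem I.D.1:** *Let $\mathcal F$ be a tolerance.*

*(a) If $\mathcal F$ is $\Pi^0_2$ and well-founded, then Rec can be extrapolated with $S_{\mathcal F}$.*

*(b) If $\mathcal F$ is $\Sigma^0_2$ and not well-founded, then $S_{\mathcal F}$ is worthless. It remains worthless when restricted to streams with finitely many blunders.*

*In particular, one of these alternatives holds whenever $\mathcal F$ is decidable in the limit.*

(a) Write $F\in\mathcal F\iff\forall x\exists y\,P(F,x,y)$, with $P$ recursive. Say that a finite set $U$ *passes at* $(m,s)$ if for each $F\subseteq U$ and each $x\le m$, there is a $y\le s$ with $P(F,x,y)$. Let $c(\eta|m)$ be the least $s$ such that
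$$U_s=\{i<m:\mathrm{run}(\eta_i,m)>s\}$$
passes at $(m,s)$. For large $s$, the set $U_s$ is a fixed set of blunder positions, so the search terminates on $S_{\mathcal F}$.

Let $t$ be total recursive. By completeness and Fact I.C.2, infinitely many positions of $\eta$ hold programs for $t$-hard streams. By well-foundedness, some finite set $F$ of these positions lies outside $\mathcal F$. Choose $x$ such that $P(F,x,y)$ fails for every $y$. For all sufficiently large $m\ge x$ and all $s\le t(m)$, we have $F\subseteq U_s$, so $U_s$ does not pass. Hence $c(\eta|m)>t(m)$. Thus $c$ is a clock, and Fact I.C.1 applies.

(b) Suppose $\pi$ extrapolates $K$ with the restricted source. Let $G$ be the set of finite sequences $\sigma$ such that $\{i:\sigma_i\ne\ast\}\in\mathcal F$. Any member of $G$, followed by finitely many idle programs and then by a flawless stream, belongs to the restricted source. Hence $q(\sigma,e)$ is total whenever $\sigma\in G$.

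Choose an infinite $B$ all of whose finite subsets are in $\mathcal F$. The $B$-delays of a flawless stream are flawless, and their initial segments lie in $G$. By Lemma I.B.1, the programs $q(\sigma,e)$ with $\sigma\in G$ are complete for $K$.

It remains to make this list effective. To *guard* a program by a $\Pi^0_1$ statement, run it on each input in parallel with a search for a counterexample, returning 0 if the counterexample turns up first. The result is total if the statement is false, and equivalent to the original program if it is true.

Write $\sigma\in G\iff\exists x\forall y\,Q(\sigma,x,y)$, with $Q$ recursive. For all $\sigma,e,x$, list $q(\sigma,e)$ guarded by $\forall y\,Q(\sigma,x,y)$. This list is recursive, total, and complete for $K$. The hypothetico-deductive method can therefore use it without an oracle. ∎

So a source allowed a billion blunders is as good as a flawless one. The same holds if its allowance is $n+1$, where $n$ is the position of its first blunder. But a source allowed $g(m)$ blunders among its first $m$ proposals is worthless, for every unbounded, nondecreasing recursive $g$.

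The streams to which the lemma was applied in (b) contain no blunders at all. The machine loses the benefit of good hypotheses merely by having to be prepared for bad ones.

## II. Punctual Sources

### II.A. What a Deadline Buys

The preceding negative argument depends on the source's freedom to stall. Matters change if it must propose simple hypotheses early.

For this example, let the numbering of programs be *optimal* [Schnorr 74]. That is, for each effective list $\psi_0,\psi_1,\dots$ of partial binary functions, there is a positive integer $C$ such that each $\psi_i$ has a program below $C(i+1)$. Let $S^\delta$ consist of the streams satisfying, for each $m$:

(i) each recursive data stream with a program below $m$ is computed by one of the first $m$ entries;

(ii) at most $\delta m$ of these entries are blunders.

**Fact II.A.1:** *For each optimal numbering, there is a $\delta>0$ such that Rec can be extrapolated with $S^\delta$.*

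Proof: For $2^n\le i<2^{n+1}$, let $\psi_i$ be the function computed by program $n$, with its first $n+1$ values replaced by the binary digits of $i$. Let $\psi_0$ be constant. Take $C$ for this list, and a positive rational $\delta<1/(2C)$.

Let $c(\eta|m)$ be the least $s$ such that, for each $k\le m$, at most $\delta k$ of the positions $i<k$ have $\mathrm{run}(\eta_i,m)>s$. This exists by (ii). Given a total recursive $t$, let $n$ be a program for the stream in Fact I.C.2, and put $k=C2^{n+1}$. By (i), the first $k$ entries include programs for $2^n>\delta k$ distinct $t$-hard streams. So $c(\eta|m)>t(m)$ for almost all $m$, and $c$ is a clock. ∎

### II.B. A Diagonal Argument against Oracles

A lower bound that covers punctual sources must work even when the hypothesis stream is known exactly and has been designed to help. Such a stream could announce future data in code. So we need to measure how much it can say.

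A *format* is a recursive sequence of explicitly listed finite sets $T_m$, each consisting of sequences of $m$ programs. A stream $\eta$ *fits* the format if $\eta|m\in T_m$ for all $m$. For rational $r\ge0$:

> $\eta$ has **rate at most $r$** $\iff$
> $\eta$ fits a format with $\liminf_m\,(\log|T_m|)/m\le r$.

Finite rate is compatible with being flawless. In an optimal numbering, the $m$th total program is below $C(m+1)$ for a fixed $C$, as any effective list of distinct total functions shows. Hence the increasing list of all total programs has rate at most $C$: its first $m$ entries are determined by a subset of $\{0,\dots,Cm\}$.

Given $\pi$ and $\eta$, the *accuracy* on $\varepsilon$ is
$$\mathrm{acc}(\varepsilon)=\liminf_m\frac{|\{n<m:\pi(\eta|n,\varepsilon|n)=\varepsilon_n\}|}{m}.$$
Let $H(a)=-a\log a-(1-a)\log(1-a)$. Put $I(a)=1-H(a)$ for $a\ge1/2$, and $I(a)=0$ otherwise. Then $I$ is continuous and nondecreasing, and it is positive above $1/2$. We use the standard estimates
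$$\frac{2^{\ell H(s/\ell)}}{\ell+1}\le\binom{\ell}{s}\le2^{\ell H(s/\ell)}.$$
For integers $0\le s\le\ell$, the number $2^{\ell I(s/\ell)}$ is rational. Comparisons between a finite sum $\sum_i I(s_i/\ell)$ and a rational are therefore decidable.

Finally, the *running time* $\tau_\pi(\sigma)$ is the total number of steps that $\pi$ takes on all inputs $(\sigma|n,e)$, where $n$ is at most the length of $\sigma$ and $e$ has length $n$. It does not decrease when $\sigma$ is extended, and the relation $\tau_\pi(\sigma)\le s$ is decidable.

**Theorem II.B.1:** *Let $\eta$ have rate at most $r$, and let $\pi$ be an extrapolator for $\{\eta\}$. Suppose $m\mapsto\tau_\pi(\eta|m)$ is not dominant. Then there is a uniformly recursive sequence of distinct data streams $\varepsilon^0,\varepsilon^1,\dots$ such that*
$$\sum_i I\bigl(\mathrm{acc}(\varepsilon^i)\bigr)\le r.$$

The function $I$ is Shannon's rate-distortion function for a fair coin [Shannon 59]. It also measures the advice needed to guess an arbitrary finite string [Böckenhauer et al. 14]. But a recursive stream has a finite description, so an information bound alone cannot make it unpredictable. We combine the counting argument with the use, familiar from [Jockusch 72], of a recursive time bound that holds infinitely often.

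Proof: Fix a format witnessing the rate. Choose a nondecreasing total recursive $t$ such that $\tau_\pi(\eta|m)\le t(m)$ for infinitely many $m$. Put $m_0=0$. For $j\ge1$, let $m_j$ be the least $m>j\,m_{j-1}$ such that
$$|T_m|\le2^{(r+1/j)m}\qquad\text{and}\qquad(m+1)^j<2^{m/j}.$$
Such an $m$ exists and can be found effectively. Block $j$ is the interval $[m_{j-1},m_j)$, of length $\ell_j$. Note that $\ell_j/m_j\to1$. Define
$$L_j=\{\sigma\in T_{m_j}:\tau_\pi(\sigma)\le t(m_{j+1})\}.$$
We can compute $L_j$, together with all the predictions that $\pi$ makes in block $j$ using a member of $L_j$. If $m_j\le m<m_{j+1}$ and $\tau_\pi(\eta|m)\le t(m)$, then $\eta|m_j\in L_j$. So $\eta|m_j\in L_j$ for infinitely many $j$.

We build the data streams together. At the start of stage $j$, the streams $\varepsilon^i$ with $i<j-1$ are defined below $m_{j-1}$. Give $\varepsilon^{j-1}$ the first initial segment of that length that differs from all of theirs. One exists because $m_{j-1}\ge j-1$. There are now $2^{j\ell_j}$ ways to continue these $j$ streams through block $j$.

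For $\sigma\in L_j$ and a proposed continuation, let $s_i$ count the correct predictions that $\pi$ makes on the $i$th stream in this block, using $\sigma$. Call the continuation *favorable* to $\sigma$ if
$$\ell_j\sum_{i<j}I(s_i/\ell_j)>(r+2/j)\,m_j.$$

For fixed $\sigma$, the continuations of one stream correspond bijectively to patterns of correct and incorrect predictions. So the fraction of joint continuations that yield given scores $s_0,\dots,s_{j-1}$ is
$$\prod_{i<j}2^{-\ell_j}\binom{\ell_j}{s_i}\le2^{-\ell_j\sum_{i<j}I(s_i/\ell_j)}.$$
There are at most $(m_j+1)^j$ score vectors. Hence the fraction of continuations favorable to some member of $L_j$ is at most
$$2^{(r+1/j)m_j}\,(m_j+1)^j\,2^{-(r+2/j)m_j}<1.$$
Take the first continuation that is favorable to no member of $L_j$. This completes stage $j$. Every step is effective, and the streams are distinct.

Now let $s_{i,j}$ be the score on $\varepsilon^i$ in block $j$ when $\pi$ uses the actual $\eta$. At most $m_{j-1}+s_{i,j}$ predictions before $m_j$ are correct. Since $m_{j-1}/m_j\to0$, we have
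$$\liminf_j s_{i,j}/\ell_j\ge\mathrm{acc}(\varepsilon^i).$$
Fix $k$. For the infinitely many $j\ge k$ with $\eta|m_j\in L_j$, the construction gives
$$\sum_{i<k}I(s_{i,j}/\ell_j)\le(r+2/j)\,m_j/\ell_j.$$
The right side tends to $r$. Continuity and monotonicity of $I$ yield $\sum_{i<k}I(\mathrm{acc}(\varepsilon^i))\le r$. Since $k$ was arbitrary, the theorem follows. ∎

This gives a second characterization, which assumes no closure under delays.

**Theorem II.B.2:** *Suppose each stream in $S$ has finite rate. The following are equivalent:*

*(1) Rec can be extrapolated with $S$.*

*(2) Some extrapolator for $S$ achieves $\inf_{\varepsilon\in\mathrm{Rec}}\mathrm{acc}(\varepsilon)>1/2$ with each $\eta\in S$.*

*(3) $S$ has a clock.*

Proof: Clearly (1) implies (2), and (3) implies (1) by Fact I.C.1. Let $\pi$ witness (2). If its running time were not dominant along some $\eta\in S$, Theorem II.B.1 would give a convergent infinite series whose terms are bounded away from zero. So $\tau_\pi$ is a clock. ∎

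The running time of a wary extrapolator is bounded by the recursive function $\max_{\sigma\in T_m}\tau_\pi(\sigma)$. So no wary machine with an oracle of finite rate achieves 51% accuracy throughout Rec. In an optimal numbering, this is true even when the oracle lists exactly the total programs, in order. Putnam's method succeeds with that oracle only because it is willing to wait indefinitely for a proposed program to halt.

### II.C. The Bound Is Exact

Neither the inequality nor the restriction to finite rate can be improved.

**Theorem II.C.1:** *There is one wary extrapolator $\pi^*$ with the following properties.*

*(a) Let $\varepsilon^0,\varepsilon^1,\dots$ be distinct data streams, and let $a_i\in[1/2,1]$ satisfy $\sum_iI(a_i)\le r$, where $r$ is rational. Then there is a flawless stream of rate at most $r$ with which $\pi^*$ has accuracy at least $a_i$ on each $\varepsilon^i$.*

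*(b) Let $g$ be recursive, nondecreasing and unbounded. Then $\pi^*$ extrapolates Rec with some flawless stream that fits a format satisfying $\log|T_m|\le m\,g(m)$ for almost all $m$.*

Proof: For $n\ge1$, let block $n$ now be $[n^2,(n+1)^2)$, of length $\ell=2n+1$. A *tip* for this block is a pair $(u,v)$ of binary strings of lengths $\lfloor\sqrt n\rfloor$ and $\ell$. A *sheet* is a finite list of tips. By padding, we can code sheets, in an effectively recognizable way, as programs equivalent to $\ast$.

During block $n$, the machine $\pi^*$ reads the sheet at position $n^2-1$. It finds the first tip whose $u$ is an initial segment of the data, and it predicts the successive bits of that tip's $v$. If no tip applies, it predicts 0. It never runs a hypothesis, and it always halts.

To make our streams flawless, put at position $4^j$ the least total program below $j$ that has not yet been placed at such a position, or $\ast$ if there is none. These positions do not hold sheets. Put $\ast$ everywhere else. The format allows $\ast$ or any program below $j$ at position $4^j$, which contributes only $o(m)$ to $\log|T_m|$. It remains to choose the sheets.

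(a) We use the usual random construction of a covering code. A random string of length $\ell$ agrees with a given string in at least $s$ places with probability
$$\rho\ge2^{-\ell I(s/\ell)}/(\ell+1).$$
For $s\ge\ell/2$ this follows from the binomial estimate, and otherwise $\rho\ge1/2$. The probability that $\lceil\ell/\rho\rceil$ independent trials all fail is at most $\exp(-\ell)<2^{-\ell}$. So there is a set of at most $(\ell+1)^2\,2^{\ell I(s/\ell)}$ strings such that every string agrees with some member in at least $s$ places. Let $V(\ell,s)$ be the first such covering set of least size. It can be found effectively.

Put $k=\lfloor n^{1/4}\rfloor$. The format admits a sheet for block $n$ just in case it has $k$ tips $(u_i,v_i)$ and there are integers $s_i\in[0,\ell]$ with
$$v_i\in V(\ell,s_i)\quad\text{and}\quad\sum_{i<k}I(s_i/\ell)\le r.$$
Counting the choices of the $s_i$, the $u_i$ and the $v_i$, the number of admissible sheets is at most
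$$(\ell+1)^{3k}\,2^{k\sqrt n}\,2^{r\ell}=2^{r\ell+o(n)}.$$
Only the sheets with $n^2\le m$ occur in $\eta|m$. So $\log|T_m|\le rm+o(m)$.

For the actual sheet, take $s_i=\lfloor a_i\ell\rfloor$ and $u_i=\varepsilon^i|\lfloor\sqrt n\rfloor$. Choose $v_i\in V(\ell,s_i)$ to agree with $\varepsilon^i$ in at least $s_i$ places of the block. This sheet is admissible. Since the streams are distinct, $\pi^*$ selects the $i$th tip on $\varepsilon^i$ in almost every block, and it then makes at least $a_i\ell-1$ correct predictions there. By stage $m$, both the number of blocks and the length of the current block are $O(\sqrt m)$. Hence the accuracy is at least $a_i$.

(b) List Rec as $\varepsilon^0,\varepsilon^1,\dots$, and admit every sheet with $k(n)=\lfloor g(n^2)/5\rfloor$ tips. A tip takes at most $4n$ bits, so the sheets contribute at most
$$\sum_{n^2\le m}4n\,k(n)\le\tfrac45\,m\,g(m)$$
to $\log|T_m|$. Let the $i$th tip consist of $\varepsilon^i|\lfloor\sqrt n\rfloor$ and the exact values of $\varepsilon^i$ in the block. On any listed stream, the first applicable tip is eventually always a tip for that stream. From then on, every prediction is correct. ∎

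Taking $r>0$ in (a), and listing all of Rec, we see that any positive rate lets a wary machine beat chance on every recursive stream. By Theorem II.B.1, no finite rate lets it do so by a uniform margin.

Part (b) shows where Theorem II.B.2 stops. Let $S$ consist of the streams that fit the format in (b) and differ from the constructed stream at finitely many positions. Then $\pi^*$ extrapolates Rec with $S$. But every member of $T_m$ begins a member of $S$, so any clock for $S$ would be bounded by its own recursively computable maximum on $T_m$. Thus $S$ has no clock.

## III. How Uncomputable Must the Source Be?

The three uses of an oracle require different degrees of unsolvability. Recall that $A$ is *high* if $A'\ge_T\emptyset''$. We rely on two published theorems:

- $A$ computes a dominant function just in case $A$ is high [Martin 66].
- $A$ uniformly computes a list of data streams that includes all of Rec just in case $A$ is high or computes a completion of Peano arithmetic [Jockusch 72].

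**Theorem III.1:** *For any oracle $A$:*

*(a) $A$ computes an $\eta$ such that Rec can be extrapolated with the set of all delays of $\eta$ $\iff$ $A\oplus\emptyset'\ge_T\emptyset''$.*

*(b) $A$ computes an $\eta$ of finite rate such that Rec can be extrapolated with $\{\eta\}$ $\iff$ $A$ is high. In that case rate zero suffices.*

*(c) $A$ computes an $\eta$ such that Rec can be extrapolated with $\{\eta\}$ $\iff$ $A$ is high or computes a completion of Peano arithmetic. In that case $\pi^*$ and the format of Theorem II.C.1(b) suffice.*

(a) By Theorem I.B.2, the left side holds just in case $A$ computes a flawless stream. The degree condition for such lists of indices is classical (cf. [Jockusch 72]), and we include the argument.

Let $\eta$ be flawless and recursive in $A$. By Fact I.C.2, a program $p$ is total just in case there are $n$ and $d$ such that
$$\forall m,s\ \bigl[\mathrm{run}(\eta_n,m)\le s\ \Rightarrow\ \mathrm{run}(p,m)\le s+d\bigr].$$
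So totality is recursively enumerable in $A\oplus\emptyset'$. Its complement is recursively enumerable in $\emptyset'$. Hence $\emptyset''\le_TA\oplus\emptyset'$.

Conversely, suppose some procedure decides totality from $A\oplus\emptyset'$. Using $A$, enumerate all its runs that declare some $p$ total, in which the answers about $A$ are correct, the positive answers about $\emptyset'$ have been verified, and the negative answers are merely assumed. For each run, list $p$ guarded by those assumptions. The resulting stream is flawless.

(b) Necessity follows from Theorem II.B.2 and Martin's theorem. For sufficiency, let $f\le_TA$ be dominant. Among the programs $p<j$ with $\mathrm{run}(p,4^{j+1})\le f(j)$, choose the first for which this running time is greatest, and put it at position $4^j$. Fill all unfilled positions with $\ast$. The stream has rate zero.

For $4^j<m\le4^{j+1}$, let $c(\eta|m)=\mathrm{run}(\eta_{4^j},4^{j+1})$, and let $c(\eta|m)=0$ for $m\le1$. Given a nondecreasing total recursive $t$, fix a program $p$ for a $t$-hard stream. Since $f$ is dominant, $p$ is a candidate for almost all $j$. So for almost all $m$,
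$$c(\eta|m)\ge\mathrm{run}(p,4^{j+1})>t(4^{j+1})\ge t(m).$$
Thus $c$ is a clock.

(c) Suppose $\pi$ extrapolates Rec with $\{\eta\}$, where $\eta\le_TA$. Extend each finite data string by feeding $\pi$ its own predictions along with $\eta$. This gives an $A$-recursive list of data streams including Rec. Conversely, given any such list, $A$ can compute the sheets in the proof of Theorem II.C.1(b), with $\ast$ at all other positions. Repetitions and nonrecursive members of the list do not affect that proof. Jockusch's theorem now gives the equivalence. ∎

The three conditions are distinct. The halting problem satisfies (b) but not (a), and a low completion of arithmetic [Jockusch and Soare 72] satisfies (c) but not (b).

Kelly, Juhl and Glymour argued that an appeal to creative hypothesis proposal settles nothing until we say what is known about the proposer. These results show that knowing its Turing degree is not enough. Whether it helps a machine also depends on whether it keeps deadlines, how much it says at each stage, and whether its blunders are bounded in advance.
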